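\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bv}[1]{\bm{#1}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Proper Orthogonal Decomposition using Adaptive Sampling with a Pruned Basis: Sharp Accuracy and Optimal Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine what adaptive column sampling can achieve for proper orthogonal decomposition (POD) when the basis is pruned to a fixed rank. We first analyse the iteration that samples one column according to its residual, adds it to a basis of $r$ vectors, and discards the least energetic direction. In the worst case, the squared error of its $k$ leading modes converges to exactly $1+1/(1+2\sqrt{r/k})$ times the optimum. Without oversampling this factor is $4/3$, whereas the best $k$ columns can lose a factor of $k+1$. The number of iterations is independent of the size and the spectrum of the matrix. We then add a step that recovers the directions lost by pruning. The resulting algorithm reaches the factor $1+\epsilon$ for every matrix, while storing $O(k)$ vectors and evaluating $\tilde O(k/\epsilon)$ columns. The storage is optimal up to a constant, and the number of columns is optimal up to logarithmic factors.
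\end{abstract}

\section{Introduction}
Proper orthogonal decomposition (POD) summarises a large collection of snapshots by a few orthonormal modes, namely the dominant left singular vectors of the snapshot matrix. Sampling algorithms look for these modes in the span of some of the snapshots. An accurate answer needs many more snapshots than modes, so the basis that is stored becomes much larger than the one that is wanted. Charumathi, Ramakrishna and Vasudevan \cite{CRV} suggested pruning the basis in every round of sampling, and reported good accuracy with $3k$ vectors for $k$ modes. Their work leaves open whether a basis of this size is compatible with the relative error guarantee of adaptive sampling. We answer this question.

Our notation is as follows. The real $m\times n$ matrix $A$ has columns $\bv a_i$, singular values $\sigma_1\ge\sigma_2\ge\cdots$, and left singular vectors $\bv u_i$. We write
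\[
C=AA^T,\qquad T_k=\|A-A_k\|_F^2=\sum_{i>k}\sigma_i^2 .
\]
The \emph{error} of $k$ orthonormal modes $\tilde U_k$ is $\|A-\tilde U_k\tilde U_k^TA\|_F^2$, and its smallest possible value is $T_k$. Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order. The spectral norm is $\|\cdot\|$, and $x_+=\max(x,0)$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\log(2k/\epsilon)$.

To \emph{evaluate} column $i$ means to obtain $\bv a_i$ and its correlations $A^T\bv a_i$. Repeated evaluations are counted each time. As in other norm based methods, the column norms are assumed known. Arithmetic is exact.

Sampling algorithms with relative error bounds can be grouped by the size of their basis. With exactly $k$ columns, the best possible factor is $k+1$, and volume sampling attains it \cite{DRVW}. For the factor $1+\epsilon$, on the order of $k/\epsilon$ columns are necessary and sufficient \cite{DV,GS,BDM}. Adaptive sampling \cite{DRVW,DV} comes close to this number. Its form for positive semidefinite matrices is randomly pivoted Cholesky \cite{CETW}, and a recent variant picks the best of several candidates in each step \cite{MS}. See \cite{EKN} for a survey.

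When the correlation matrix $K=A^TA$ is accessed through its entries, as in kernel PCA, the Nystr\"om method of \cite{MM} uses $\tilde O(nk/\epsilon)$ entries and $\tilde O(nk^2/\epsilon^2)$ operations. The algorithm of \cite{BCW}, which measures error in the Frobenius norm of $K$, has the same costs up to logarithms when classical matrix multiplication is used. Methods that reach the factor $1+\epsilon$ in these ways work with a basis, or a dense matrix, of dimension at least of order $k/\epsilon$.

Iterations that keep the rank fixed were proposed by Friedland et al.\ \cite{FKNZ}, who showed that the error never increases, and in \cite{CRV}. Neither paper gives a relative error guarantee that is independent of the number of rounds. The closest positive result in spirit concerns clustering: sampled exchanges turn $k$-means++ into a constant factor algorithm \cite{LS}.

In this paper, we prove two results on sampling with a pruned basis.
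\begin{enumerate}
\item Pruning to rank $r$ after each sample has the worst case limiting factor
\begin{equation}\label{eq:rho}
\rho(k,r)=1+\frac{1}{1+2\sqrt{r/k}}
\end{equation}
(Theorem~\ref{thm:plain}). In particular, a basis of just $k$ vectors comes within any fixed distance of the factor $4/3$ after $O(k\log (k+1))$ samples in expectation. Driving this factor down to $1+\epsilon$, however, needs $r$ of order $k/\epsilon^2$.
\item With an occasional additional step, which we call a probe, the factor $1+\epsilon$ is reached with $O(k)$ stored vectors and $\tilde O(k/\epsilon)$ evaluations (Theorem~\ref{thm:probe}). The storage does not depend on $\epsilon$, and the operation count is nearly linear in $1/\epsilon$. We are not aware of an earlier column sampling algorithm that is optimal in both storage and evaluations.
\end{enumerate}

The rest of the paper is arranged as follows. Section~\ref{sec:prev} explains why existing arguments do not cover a small basis. Section~\ref{sec:alg} describes the algorithms and analyses their steps. The main theorems are proved in Section~\ref{sec:results}, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} describes the subroutine used in the probe.

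\section{Existing adaptive sampling algorithms and motivation}\label{sec:prev}
Suppose that the current basis leaves a squared residual $e$, and that $c$ columns are drawn with probabilities proportional to their squared residual norms. By \cite{DRVW}, the best $k$ modes in the enlarged basis have expected error at most
\begin{equation}\label{eq:drvw}
T_k+\frac kc\,e .
\end{equation}
There are three existing ways to organise repeated rounds.
\begin{enumerate}
\item \emph{Keep all the samples.} The algorithm of \cite{DV} does this and ends with $O(k/\epsilon+k^2\log k)$ vectors.
\item \emph{Prune after large batches.} The bound (\ref{eq:drvw}) can be iterated if we keep the best $k$ modes after each round. It gives nothing for $c\le k$. For the factor $1+\epsilon$, it still needs a batch of about $k/\epsilon$ vectors in memory.
\item \emph{Prune using the singular values of the unscaled sample.} This is the merge-and-truncate step of \cite{CRV}, and it can lose an arbitrarily large factor. Let $A$ consist of $r$ orthonormal columns and $N>cM$ copies of $\sqrt{M/N}\,\bv v$, where the unit vector $\bv v$ is orthogonal to them. If the orthonormal columns are merged first, every later batch is discarded. Successive modes then agree exactly, although the error is at least $M$ and $T_k\le r$.
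\end{enumerate}
The last example suggests judging a direction $\bv z$ by its energy $\|A^T\bv z\|^2$ in the whole dataset. This needs no further access to $A$, because $A^T\bv z$ is already required to update the residual norms.

\section{Pruned Adaptive Sampling Algorithm (PAS)}\label{sec:alg}
The algorithm stores an orthonormal basis $U$, initially empty, together with $F=A^TU$. Each iteration has three steps.
\begin{enumerate}
\item Sample one column according to its squared distance from the span of $U$.
\item Append its normalised residual to $U$.
\item If $U$ now has $r+1$ columns, remove the direction of least energy.
\end{enumerate}
Algorithm~\ref{alg:pas} gives the details. It is the update of \cite{FKNZ} with one column per round and the probabilities of \cite{DRVW}. An iteration needs one evaluation and $O((m+n)r+r^3)$ operations, since a direction can be removed with one Householder reflection.

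\begin{algorithm}[htbp]
\caption{One iteration of PAS. Inputs: basis $U$, $F=A^TU$, working rank $r$.}\label{alg:pas}
\begin{algorithmic}[1]
\Procedure{Step}{$U,F,r$}
\State $d_i\gets\|\bv a_i\|^2-\|\text{row }i\text{ of }F\|^2$ for $i=1,\dots,n$
\State Pick $i$ with probability $d_i/\sum_jd_j$ and evaluate column $i$
\State $\bv q\gets(\bv a_i-UU^T\bv a_i)/\sqrt{d_i}$;\quad $A^T\bv q\gets(A^T\bv a_i-FU^T\bv a_i)/\sqrt{d_i}$
\State $U\gets[U\ \ \bv q]$;\quad $F\gets[F\ \ A^T\bv q]$
\If{$U$ has $r+1$ columns}
\State $Y\gets$ orthonormal basis of a dominant $r$-dimensional eigenspace of $F^TF$
\State $U\gets UY$;\quad $F\gets FY$
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

If $A$ has rank at most $r$, the residual vanishes within $r$ iterations and the modes are exact. We therefore assume $T_r>0$, and consider the iterations after the $r$th. In an orthonormal basis that starts with $U$, write
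\[
C=\begin{bmatrix}\Theta&B^T\\ B&R\end{bmatrix},\qquad e=\tr R=\|A-UU^TA\|_F^2 .
\]
We regard $R$ as an operator on the orthogonal complement of $U$. Since $U$ lies in the range of $A$, the matrix $\Theta=F^TF$ is positive definite. Let $\theta_1\ge\dots\ge\theta_r$ be its eigenvalues. Its eigenvectors, multiplied by $U$, are the computed modes $\tilde{\bv u}_1,\dots,\tilde{\bv u}_r$. The error of the first $k$ modes, and its excess over the optimum, are
\[
f=e+\sum_{i=k+1}^r\theta_i,\qquad \Delta=f-T_k=\sum_{i\le k}(\sigma_i^2-\theta_i).
\]
By interlacing, no $\theta_i$ ever decreases. Hence $e$, $f$ and $\Delta$ never increase. The sampled unit vector satisfies
\begin{equation}\label{eq:cov}
\Ex\,\bv q\bv q^T=R/e .
\end{equation}

\subsection{Error analysis for one iteration}
Let $g$ be the expected decrease of $e$ in one iteration, given the current basis. Define also
\[
\delta_j=\big(\lambda_j(R)-\theta_{k+1-j}\big)_+,\qquad \chi=\sum_{j=1}^k\delta_j ,
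\]
where missing eigenvalues of $R$ count as zero. The numbers $\delta_j$ are nonincreasing. Their sum $\chi$ is the energy that would be gained by exchanging weak modes for the strongest eigenvectors of $R$. The next lemma shows that all of the excess error except $\chi$ is visible to a single sample.

\begin{lemma}\label{lem:step}
We have
\begin{align}
\tr R^2&\le e(\theta_r+g),\label{eq:frob}\\
\Delta&\le\chi+\sqrt{2keg}.\label{eq:split}
\end{align}
\end{lemma}
\begin{proof}
Put $\bv b=B^T\bv q$ and $\theta_0=\bv q^TR\bv q$. The compression of $C$ to the enlarged basis is
\[
\Theta^+=\begin{bmatrix}\Theta&\bv b\\ \bv b^T&\theta_0\end{bmatrix}\succeq0,
\]
and $e$ decreases by $\theta_0-\lambda_{\min}(\Theta^+)$. Interlacing gives $\lambda_{\min}(\Theta^+)\le\theta_r$. Taking expectations with (\ref{eq:cov}) proves (\ref{eq:frob}).

The test vector $(-\Theta^{-1}\bv b,1)$ has norm at least one, so $\lambda_{\min}(\Theta^+)\le\theta_0-\bv b^T\Theta^{-1}\bv b$. Put $E=B\Theta^{-1/2}$ and $G=EE^T$. Then $e$ decreases by at least $\bv q^TG\bv q$, and so
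\begin{equation}\label{eq:grad}
\tr(RG)\le eg .
\end{equation}
The Schur complement $S=R-G$ is positive semidefinite. We have $C=LL^T$, where
\[
L=\begin{bmatrix}\Theta^{1/2}&0\\ E&S^{1/2}\end{bmatrix},\qquad
L^TL=\begin{bmatrix}\Theta&0\\0&S\end{bmatrix}
+\begin{bmatrix}E^TE&0\\0&0\end{bmatrix}
+\begin{bmatrix}0&E^TS^{1/2}\\ S^{1/2}E&0\end{bmatrix}.
\]
The matrices $L^TL$ and $C$ have the same eigenvalues, and the sum of the $k$ largest eigenvalues is subadditive. Since $S\preceq R$, this sum is at most $\sum_{i\le k}\theta_i+\chi$ for the first term. For the other two terms it is at most $\sqrt k\,\|G\|_F$ and $\sqrt k\,\|S^{1/2}E\|_F$. Finally,
\[
\|G\|_F^2+\|S^{1/2}E\|_F^2=\tr G^2+\tr(SG)=\tr(RG).
\]
Now (\ref{eq:split}) follows from (\ref{eq:grad}) and the Cauchy--Schwarz inequality.
\end{proof}

Let $a=\sqrt{r/k}$ and $\beta=1/(2+2a)$. Then $\beta\le1/4$ and $\rho(k,r)=1/(1-\beta)$.

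\begin{lemma}\label{lem:key}
We have $\Delta\le\beta f+\sqrt{6keg}$.
\end{lemma}
\begin{proof}
Let $j\le k$ be the number of positive terms in $\chi$. By (\ref{eq:frob}),
\[
\chi\le\sqrt j\,\|R\|_F-j\theta_r\le\sqrt{je\theta_r}-j\theta_r+\sqrt{keg}.
\]
We have $f\ge e+(r-k)\theta_r\ge e+(a^2-1)j\theta_r$. Also $4\beta\big(1+\beta(a^2-1)\big)=1$. The inequality of arithmetic and geometric means therefore gives
\[
\beta f+j\theta_r\ge\beta e+\big(1+\beta(a^2-1)\big)j\theta_r\ge\sqrt{je\theta_r}.
\]
Thus $\chi\le\beta f+\sqrt{keg}$. Substitute this in (\ref{eq:split}) and use $1+\sqrt2<\sqrt6$.
\end{proof}

\subsection{Length of the initial phase}
We next show that a constant factor is reached quickly, however widely the singular values are spread. We need one known result \cite{DV}: after $r$ rounds of adaptive sampling with one column per round, the expected squared residual is at most $(r+1)!\,T_r$. The first $r$ iterations of PAS are exactly these rounds.

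\begin{lemma}\label{lem:warm}
The expected number of iterations until $e\le2T_r$ is $O(r\log(r+1))$.
\end{lemma}
\begin{proof}
Write $T=T_r$, and use a subscript $t$ for values after $t$ iterations. Let
\[
\Psi=\log\det(I+R/T)=\log\det\big(I+A^T(I-UU^T)A/T\big).
\]
Interlacing gives $\sum_{i>r}\lambda_i(R)\le T$. Since $e\ge T$, it follows that
\begin{equation}\label{eq:psi}
0\le\Psi\le1+r\log(2e/T).
\end{equation}
Appending $\bv q$ compresses $R$ to the complement of $\bv q$. By Cramer's rule, this multiplies the determinant by $\bv q^T(I+R/T)^{-1}\bv q$. The expectation of this factor is
\[
\frac1e\sum_i\frac{\lambda_i(R)}{1+\lambda_i(R)/T}\le\frac{(r+1)T}{e}.
\]
Pruning then adds to $A^T(I-UU^T)A$ a rank one matrix of trace $\lambda_{\min}(\Theta^+)\le\sigma_{r+1}^2\le T$. This at most doubles the determinant. By Jensen's inequality,
\begin{equation}\label{eq:drift}
\Ex\Psi_{t+1}\le\Ex\Psi_t+\log(2r+2)-\Ex\log(e_t/T).
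\end{equation}
Together with (\ref{eq:psi}), this gives $\Ex\Psi_{t+1}\le(1-1/r)\Ex\Psi_t+O(\log(r+1))$. The bound of \cite{DV} and (\ref{eq:psi}) give $\Ex\Psi_r=O(r^2\log(r+1))$. Hence $\Ex\Psi_{t_1}=O(r\log(r+1))$ at $t_1=r+\lceil r\log r\rceil$.

Sum (\ref{eq:drift}) over the next $r$ iterations and use the monotonicity of $e_t$. At $t_2=t_1+r$ we get $\Ex\log(e_{t_2}/T)=O(\log(r+1))$.

Whenever $e>2T$, Lemma~\ref{lem:key} with $k=r$ gives $e/4\le\sqrt{6reg}$. The nonnegative quantity $\log(e/T)$ then decreases in expectation by at least $g/e\ge1/(96r)$. The expected number of such iterations after $t_2$ is therefore at most $96r\,\Ex\log(e_{t_2}/T)$.
\end{proof}

\subsection{Probe operation}
PAS can stall when $\chi$ is large but $g$ is small. A strong direction then lies outside the basis, but no single column has enough energy to displace a stored mode. Such a direction can be assembled from many columns. The probe does this while storing only their indices and $O(k)$ linear combinations of them.

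In this subsection $r=k$. Fix an integer $j\le k$ and numbers $0<h\le\mu$ such that $s=128e/h$ is an integer and $s\ge128$. Draw $s$ independent copies of $\bv q$, keeping $U$ fixed, and define
\begin{equation}\label{eq:H}
Q=[\bv q_1\ \cdots\ \bv q_s],\qquad H=Q^T(R-\mu I)Q/\mu .
\end{equation}
Neither matrix is formed. If $X^THX\succ0$, then $QX$ has full column rank, and every unit vector in its range has energy greater than $\mu$.

Let $\tr H_-$ denote the sum of the absolute values of the negative eigenvalues of $H$. Since $H\succeq-Q^TQ$ and $\|R\|/\mu\le e/h\le s$, we always have
\begin{equation}\label{eq:Hbounds}
\tr H_-\le s,\qquad\|H\|\le s^2 .
\end{equation}
The proof of the next lemma uses the estimator of Frieze, Kannan and Vempala \cite{FKV}, with an added bound on its coefficients.

\begin{lemma}\label{lem:sample}
If $\lambda_j(R)\ge\mu+h$, then with probability at least $1/2$ the matrix $H$ has at least $\lceil j/2\rceil$ eigenvalues that are at least $8$.
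\end{lemma}
\begin{proof}
Let $V$ and $\Lambda$ contain the $j$ leading eigenvectors and eigenvalues of $R$. Put
\[
X_0=\frac es\,Q^TV\Lambda^{-1},\qquad N=QX_0-V .
\]
By (\ref{eq:cov}), $\Ex N=0$. By independence, both $\Ex\|N\|_F^2$ and $\Ex\|X_0\|_F^2$ are at most
\[
\frac es\tr\Lambda^{-1}\le\frac{jh}{128(\mu+h)} .
\]
So, with probability at least $1/2$, the trace of $N^TN+X_0^TX_0$ is at most $jh/(32(\mu+h))$. There is then a subspace of $\mathbb R^j$, of dimension greater than $j/2$, whose unit vectors $\bv\xi$ satisfy
\[
\|N\bv\xi\|^2+\|X_0\bv\xi\|^2\le\frac{h}{16(\mu+h)} .
\]
For such a vector let $\bv x=X_0\bv\xi$ and $\bv z=Q\bv x=V\bv\xi+N\bv\xi$. Then $\|V^T\bv z\|\ge3/4$ and $\|(I-VV^T)\bv z\|^2\le h/(16\mu)$. Hence
\[
\bv x^TH\bv x\ge\frac1\mu\Big(\frac{9h}{16}-\frac h{16}\Big)=\frac h{2\mu}\ge8\|\bv x\|^2 .
\]
In particular $\bv x\ne0$. The Courant--Fischer theorem completes the proof.
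\end{proof}

If an index is drawn $c$ times, we replace its copies in $Q$ by one column multiplied by $\sqrt c$. This preserves $QQ^T$, and hence the nonzero eigenvalues of $H$. So we may assume that $H$ has order at most $\min(s,n)$.

Let $Y$ be a block of $O(k)$ coefficient vectors. We store $Z=QY$ and $A^TZ$ along with it. Row $i$ of $HY$ is then
\[
(A^T\bv q_i)^T(A^TZ)/\mu-\bv q_i^TZ ,
\]
and a change in row $i$ of $Y$ is a rank one update of $Z$ and $A^TZ$. A \emph{row operation} consists of computing $h_{ii}$ and row $i$ of $HY$, and changing row $i$ of $Y$. It costs one evaluation and $O((m+n)k)$ operations.

\begin{lemma}\label{lem:positive}
Let $H$ be a symmetric matrix of order at most $s$ that satisfies (\ref{eq:Hbounds}), where $s\ge128$. There is a randomised procedure \textsc{Positive}$(H,l)$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item It stores $O(l)$ vectors. It performs $O(s\log^3s)$ row operations and $O(sl^2\log^3s)$ other operations.
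\item If $H$ has at least $l$ eigenvalues that are at least $1$, then with probability at least $1/2$ it returns a matrix $X$ with $l$ columns such that $X^THX\succ0$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app}. The point is that the cost amounts to polylogarithmically many sweeps through the sample, even when $h$ is much smaller than $\mu$.

Suitable values of $j$ and $h$ are not known in advance, so Algorithm~\ref{alg:probe} tries a geometric grid. Its output is never worse than its input.

\begin{algorithm}[htbp]
\caption{Probe. Inputs: basis $U$ with $k$ columns, accuracy $\epsilon$. Here $\ell=1+\log_2k$.}\label{alg:probe}
\begin{algorithmic}[1]
\Procedure{Probe}{$U,\epsilon$}
\For{$j=1,2,4,\dots$ with $j\le k$, and $h=e/2,e/4,\dots$ with $h\ge\epsilon e/(16\ell j)$}
\State $\mu\gets\theta_{k+1-j}+h$;\quad $s\gets128e/h$
\State Sample $s$ indices by their residuals; these define $Q$ and $H$ in (\ref{eq:H})
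\State $X\gets\Call{Positive}{H,\lceil j/2\rceil}$
\State If $X$ is returned, take the best $k$ modes in the span of $[U\ \ QX]$ as a candidate
\EndFor
\State \textbf{return} the basis of least error among $U$ and the candidates
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Results}\label{sec:results}
\subsection{Accuracy and number of iterations of PAS}
\begin{theorem}\label{thm:plain}
Let $1\le k\le r$, and let $\rho=\rho(k,r)$ be given by (\ref{eq:rho}).
\begin{enumerate}[label=(\alph*)]
\item For every matrix $A$ and every $0<\epsilon\le1$, the expected number of iterations of PAS until
\[
\|A-\tilde U_k\tilde U_k^TA\|_F^2\le(\rho+\epsilon)\,\|A-A_k\|_F^2
\]
is $O(r\log(r+1)+k/\epsilon^2)$. The inequality holds at all later iterations. In particular, the limiting error is almost surely at most $\rho T_k$.
\item For every $\rho'<\rho$ there is a matrix for which, with positive probability, the error stays above $\rho'T_k$ forever. When $r=k$, this probability can be made at least $k/(k+4)$.
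\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:warm}, we may start from a basis with $e\le2T_r\le2T_k$. As long as $f>(\rho+\epsilon)T_k$, we have
\[
\Delta-\beta f=(1-\beta)f-T_k>\tfrac34\epsilon T_k .
\]
Lemma~\ref{lem:key} then gives $g\ge\epsilon^2T_k/(22k)$. The total decrease still available to $e$ is at most $T_k$. So the expected number of these iterations is at most $22k/\epsilon^2$.

(b) Recall that $a=\sqrt{r/k}$. Choose $\theta$ with $1/(1+a)<\theta<1$, and take mutually orthonormal vectors $\bv y_i$, $\bv v_l$ and $\bv w_{li}$. The columns of $A$ are
\[
\sqrt\theta\,\bv y_i\quad(i\le r),\qquad
\frac{\bv v_l+\sqrt a\,\bv w_{li}}{\sqrt N}\quad(l\le k,\ i\le N).
\]
With positive probability, the first $r$ samples are the columns of the first kind. Then $\Theta=\theta I$ and $B=0$. A normalised column of the second kind has energy
\[
\frac{N-1+(1+a)^2}{N(1+a)} ,
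\]
which is less than $\theta$ for large $N$. Every later sample is therefore discarded, and the error remains $f=k(1+a)+(r-k)\theta$.

The modes $\bv v_1,\dots,\bv v_k$ show that $T_k\le ka+r\theta$. As $\theta\to1/(1+a)$, the ratio of these two expressions tends to
\[
\frac{2ka}{ka(1+2a)/(1+a)}=\rho .
\]

For $r=k$ we have $a=1$. Keep only one group of columns of the second kind, so that their total squared norm is $2$. Replace the columns of the first kind by $k$ columns in the span of the $\bv y_i$ with Gram matrix
\[
K_0=\theta J+M(I-J),\qquad J=\bv 1\bv 1^T/k .
\]
While fewer than $k-1$ of these columns have been chosen, their squared residual is at least $M$. So, as $M\to\infty$, they supply the first $k-1$ samples with probability tending to one. The squared residual of the last of them is then $1/(K_0^{-1})_{ii}$, which tends to $k\theta$. It is sampled next with probability tending to $k\theta/(k\theta+2)>k/(k+4)$.

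After that, $B=0$ and $\theta_k=\theta$, and all samples are discarded as before. The error stays at $2$, while $T_k\le1+\theta$. Letting $\theta\to1/2$ gives the ratio $4/3$.
\end{proof}

The experiments in \cite{CRV} measure accuracy by the angles between true and computed modes. For sufficiently dominant modes, pruning causes no loss at all in this measure.

\begin{corollary}\label{cor:modes}
Almost surely, every limit point of the subspaces computed by PAS is spanned by exact POD modes of $A$. If $\sigma_j$ is simple and $\sigma_j^4>\frac43\sigma_r^2T_r$, then the angle between the lines spanned by $\tilde{\bv u}_j$ and $\bv u_j$ tends to zero.
\end{corollary}
\begin{proof}
Since $\Ex\sum_tg_t\le\|A\|_F^2$, we have $g_t\to0$ almost surely. By (\ref{eq:grad}) and $G\preceq R$, we get $G\to0$, and hence $B\to0$. So every limit point is invariant under $C$.

Apply (\ref{eq:frob}), and Theorem~\ref{thm:plain}(a) with $k=r$. At a limit point they give $\|R\|^2\le e\theta_r\le\frac43T_r\sigma_r^2<\sigma_j^4$. Every limit point therefore contains $\bv u_1,\dots,\bv u_j$, and its $j$th mode is $\pm\bv u_j$. The claim follows by compactness.
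\end{proof}

We note the following.
\begin{enumerate}
\item The iteration count in Theorem~\ref{thm:plain} does not depend on the data. It can be fixed in advance, with no estimate of a spectral gap.
\item In the examples of part (b), successive modes are identical. A stopping test based on their angles therefore cannot certify a factor below $\rho$.
\end{enumerate}

\subsection{Arbitrary accuracy with fixed storage}
The complete algorithm has working rank $r=k$. Recall that $\ell=1+\log_2k$.
\begin{enumerate}
\item Run PAS for $O(k\log(k+1))$ iterations. By Lemma~\ref{lem:warm}, the constant can be chosen so that $e\le2T_k$ with probability at least $0.95$.
\item Repeat the following $\lceil128(k\ell/\epsilon)\log(20/\epsilon)\rceil$ times. With probability $p=\epsilon/(2k)$ call \textsc{Probe}, and otherwise call \textsc{Step}.
\end{enumerate}

\begin{theorem}\label{thm:probe}
For every matrix $A$ and every $0<\epsilon\le1$, the $k$ modes returned by this algorithm satisfy
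\[
\|A-\tilde U_k\tilde U_k^TA\|_F^2\le(1+\epsilon)\,\|A-A_k\|_F^2
\]
with probability at least $0.9$. The algorithm stores $O((m+n)k)$ numbers. The expected number of evaluations is
\[
O\Big(\frac k\epsilon\log^6\frac{2k}\epsilon\Big),
\]
and the amortised number of other operations per evaluation is $O((m+n)k+k^3)$.
\end{theorem}
\begin{proof}
Since $r=k$, we have $f=e=T_k+\Delta$. Consider a repetition of step 2 that starts with $\Delta>\epsilon T_k$. Then $\Delta\ge\epsilon e/2$. There are two cases.

\emph{Case 1: $\chi<\Delta/2$.} By (\ref{eq:split}),
\[
g\ge\frac{\Delta^2}{8ke}\ge\frac{\epsilon\Delta}{16k}.
\]
\textsc{Step} is called with probability at least $1/2$, so $\Delta$ decreases in expectation by at least $\epsilon\Delta/(32k)$.

\emph{Case 2: $\chi\ge\Delta/2$.} Because the $\delta_j$ are nonincreasing, $\chi\le\sum_jj\delta_j$, where $j$ runs over the powers of two up to $k$. One such $j$ therefore satisfies
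\[
j\delta_j\ge\frac\Delta{2\ell}\ge\frac{\epsilon e}{4\ell}.
\]
Since $\delta_j\le e$, there is an $h\in\{e/2,e/4,\dots\}$ with $2h\le\delta_j<4h$. The pair $(j,h)$ belongs to the grid of Algorithm~\ref{alg:probe}, and $\lambda_j(R)\ge\mu+h$ for this pair.

By Lemmas~\ref{lem:sample} and~\ref{lem:positive}, with probability at least $1/4$ the probe finds a subspace of dimension $\lceil j/2\rceil$, orthogonal to $U$, whose unit vectors all have energy greater than $\mu$. Each of the $\lceil j/2\rceil$ weakest modes has energy at most $\theta_{k+1-j}=\mu-h$. Exchanging them for this subspace reduces the error by at least $jh/2\ge\Delta/(16\ell)$, and the candidate formed by the probe is at least as good. So $\Delta$ decreases in expectation by at least
\[
\frac p4\cdot\frac{\Delta}{16\ell}=\frac{\epsilon\Delta}{128k\ell}.
\]

Let $\Delta_t$ be the excess after $t$ repetitions, and condition on $\Delta_0\le T_k$. The two cases and the monotonicity of $\Delta_t$ give
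\[
\Ex\big[\Delta_t\,\mathbf 1\{\Delta_t>\epsilon T_k\}\big]\le\Big(1-\frac\epsilon{128k\ell}\Big)^tT_k .
\]
At the end of step 2 the right side is at most $\epsilon T_k/20$. Hence $\Delta_t>\epsilon T_k$ with conditional probability at most $0.05$. This proves the error bound.

Within one probe, $s\le2048\,\ell j/\epsilon$. The values of $s$ and $j$ grow geometrically, so the sum of $s$ over the grid is $O(k\ell/\epsilon)$. By Lemma~\ref{lem:positive}, a probe makes $O((k\ell/\epsilon)\log^3(2k/\epsilon))$ evaluations. The expected number of probes is $O(\ell\log(2/\epsilon))$. Together with the calls to \textsc{Step}, this gives the stated total.

Forming a candidate with $l$ new directions takes $O((m+n)kl+k^3)$ operations, since $l$ reflections suffice to prune it. It is preceded by at least $l$ evaluations. The costs of a step and of a row operation now give the operation count.

Only the best candidate so far is kept. Each sample has at most $n$ distinct indices, and all other stored arrays consist of $O(k)$ vectors of length at most $\max(m,n)$.
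\end{proof}

We note the following.
\begin{enumerate}
\item \emph{Optimality.} The output itself consists of $k$ vectors. Also, there are matrices for which modes with the factor $1+\epsilon$ cannot lie in the span of fewer than $\Omega(k/\epsilon)$ columns \cite{GS,BDM}. So, among methods that build their modes from evaluated columns, the number of stored vectors is optimal up to a constant. The number of evaluations is optimal up to the logarithmic factor.
\item \emph{Positive semidefinite matrices.} Every vector in the snapshot space that we use has the form $A\bv x$, and can be represented by the pair $(\bv x,K\bv x)$, where $K=A^TA$. Both algorithms can therefore be run using only the diagonal and selected columns of $K$. For any positive semidefinite $K$ of order $n$, Theorem~\ref{thm:probe} yields an $n\times k$ matrix $F$ with
\[
FF^T\preceq K,\qquad\tr(K-FF^T)\le(1+\epsilon)\sum_{i>k}\lambda_i(K).
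\]
It uses $\tilde O(nk/\epsilon)$ entries, $O(nk)$ storage and $\tilde O((nk^2+k^4)/\epsilon)$ operations. For $n\ge k^2$, this saves a factor $1/\epsilon$ over the operation count of \cite{MM}, up to logarithms.
\item \emph{Explicit matrices.} If only $A$ is available, an evaluation costs a product with $A^T$. When products with arbitrary vectors are equally cheap, Krylov methods need fewer of them. The saving in operations is relevant when individual correlations are accessible.
\end{enumerate}

\section{Conclusion}\label{sec:concl}
We have shown that adaptive sampling keeps a relative error guarantee when its basis is pruned, provided that directions are ranked by their energy in the whole dataset. For pruning after every sample, the worst case factor is exactly $1+1/(1+2\sqrt{r/k})$, and sufficiently dominant modes are recovered exactly in the limit. With probes, any factor $1+\epsilon$ is reached using $O(k)$ vectors, and with nearly as few evaluations as an algorithm that never prunes.

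We have not optimised the power of the logarithm in Theorem~\ref{thm:probe}. Whether it can be removed, and how the probe should be implemented in floating point arithmetic, remain open.

\appendix
\section{Finding a positive subspace using row operations}\label{app}
We prove Lemma~\ref{lem:positive}. The procedure combines shift-and-invert iteration, a stochastic linear solver, and deflation, as in \cite{Garber,AL}. Here we remove a whole dyadic range of eigenvalues at a time. All the vectors in a block then share the same row operations.

\subsection{Procedure and cost}
If $l$ exceeds the order of $H$, report failure. Otherwise let $q=\lceil c_0\log s\rceil$, where $c_0$ is a large absolute constant. Start with an empty orthonormal matrix $X$. For $\nu=s^2,s^2/2,s^2/4,\dots$, while $\nu\ge1$, perform the following stage.
\begin{enumerate}
\item Put $\Pi=I-XX^T$, $H'=\Pi H\Pi$ and $M=I-H'/(2\nu)$.
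\item Draw a standard Gaussian matrix $\Omega$ with $l$ columns. Compute $Y$ with $\|Y-M^{-q}\Omega\|\le1$.
\item If $Y^TH'Y\succ0$, return $\Pi Y$.
\item Otherwise append to $X$ the Ritz vectors of $H'$ in the range of $\Pi Y$ whose Ritz values are at least $\nu/4$. If $X$ now has $l$ or more columns, return the first $l$.
\end{enumerate}
If no stage returns, report failure. We show below that, outside an event of small probability, every stage starts with
\begin{equation}\label{eq:inv}
H'\preceq\nu I .
\end{equation}
For the first stage this follows from (\ref{eq:Hbounds}).

Step 2 consists of $q$ successive solves with $M$. For these we use the following result of Leventhal and Lewis \cite{LL}. For a positive definite system, an exact relaxation of coordinate $i$, chosen with probability $m_{ii}/\tr M$, multiplies the expected squared error in the $M$-norm by at most $1-\lambda_{\min}(M)/\tr M$.

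Under (\ref{eq:inv}) we have $M\succeq I/2$. Also $-\tr H'\le\tr H_-\le s$, so $\tr M\le3s/2$. The factor above is therefore at most $1-1/(3s)$.

Since $\|M^{-1}\|^q\le2^q=s^{O(1)}$ and $\|M\|\le s^2$, it is enough to do each solve to relative accuracy $s^{-O(1)}$. We start each solve from zero and use the same coordinates for all $l$ columns. By Markov's inequality, $O(s\log s)$ relaxations per solve give the accuracy required in step 2, except with probability at most $s^{-2}$.

The matrix $HX$ and the diagonal of $M$ are computed once per stage, using $O(s)$ row operations. During a solve we maintain $X^TY$ and $(HX)^TY$. One relaxation then costs one row operation and $O(l^2)$ other operations. There are $O(\log s)$ stages, each with $O(\log s)$ solves. This proves part (a). The numbers of relaxations are fixed in advance, and we report failure if a diagonal entry of $M$ is not positive. So the cost bound holds in every run.

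\subsection{Correctness}
Consider a stage that satisfies (\ref{eq:inv}). Let $W$ contain $l$ leading orthonormal eigenvectors of $H'$. For an $l\times l$ standard Gaussian matrix, the norm of the inverse exceeds $x$ with probability at most $2.35\sqrt l/x$ \cite{SST}. Also $\Ex\|\Omega\|_F^2\le s^2$. So, except with probability at most $3s^{-3/2}$, step 2 succeeds and
\[
\|\Omega\|\le s^2,\qquad\|(W^T\Omega)^{-1}\|\le s^2 .
\]
There are at most $1+2\log_2s$ stages and $s\ge128$, so the total probability of an exception is less than $1/2$. Assume that no exception occurs.

Write $M^{-q}=\phi(H')$, where $\phi(x)=(1-x/(2\nu))^{-q}$. This function is increasing on $(-\infty,\nu]$ and lies in $(0,1]$ for $x\le0$.

\emph{Case 1: $\lambda_l(H')\ge\nu/16$.} Let $\bv\xi$ be a unit vector and $\bv y=Y\bv\xi$. Then $\|W^T\bv y\|\ge(32/31)^qs^{-2}-1$. The component of $\bv y$ in the negative eigenspace of $H'$ has norm at most $s^2+1$. For large $c_0$ we get
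\[
\bv y^TH'\bv y\ge\tfrac1{16}\big((32/31)^qs^{-2}-1\big)^2-s^2(s^2+1)^2>0 .
\]
So step 3 returns. Any matrix returned in step 3 is correct, since $(\Pi Y)^TH(\Pi Y)=Y^TH'Y$.

\emph{Case 2: $\lambda_l(H')<\nu/16$.} Let $P$ be the spectral projector of $H'$ for the eigenvalues that are at least $\nu/8$. Its range lies in the ranges of $W$ and $\Pi$. For a unit vector $\bv v$ in the range of $P$, put $\bv\xi=(W^T\Omega)^{-1}W^TM^q\bv v$. Then
\[
\|\bv\xi\|\le\frac{s^2}{\phi(\nu/8)},\qquad
M^{-q}\Omega\bv\xi=\bv v+M^{-q}(I-WW^T)\Omega\bv\xi .
\]
Since $\phi(\nu/16)/\phi(\nu/8)=(30/31)^q$, for large $c_0$ we have
\begin{equation}\label{eq:close}
\|\Pi Y\bv\xi-\bv v\|\le\frac{(\phi(\nu/16)s^2+1)\,s^2}{\phi(\nu/8)}\le s^{-20}.
\end{equation}

Let $(\vartheta,\bv x)$ be a Ritz pair appended in step 4. Put $\bv d=(H'-\vartheta I)\bv x$ and $\bv x'=(I-P)\bv x$. The vector $\bv d$ is orthogonal to the range of $\Pi Y$ and has norm at most $2s^2$. Thus (\ref{eq:close}) gives $\|P\bv d\|\le2s^{-18}$. Using $\bv x^T\bv d=0$, we get
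\[
\frac\nu8\|\bv x'\|^2\le-\bv x'^T\bv d=\bv x^TP\bv d\le2s^{-18}.
\]
Consequently,
\begin{equation}\label{eq:res}
\|\bv x'\|\le4s^{-9},\qquad\|\bv d\|\le2s^{-18}+2s^2\|\bv x'\|\le s^{-6}.
\end{equation}

Now let $\bv y$ be a unit vector orthogonal to the enlarged $X$. For every newly appended $\bv x$ we have $|\bv x^TP\bv y|=|\bv x'^T\bv y|\le4s^{-9}$. By (\ref{eq:close}), the distance from $P\bv y$ to the span of the Ritz vectors that were not appended is at most $s^{-20}+4\sqrt l\,s^{-9}\le s^{-8}$. Their Ritz values are below $\nu/4$. Hence
\[
\bv y^TH\bv y=\bv y^TH'\bv y\le\frac\nu4\|P\bv y\|^2+2s^{-6}+\frac\nu8\|(I-P)\bv y\|^2\le\frac\nu2 .
\]
This proves (\ref{eq:inv}) for the next stage.

Suppose that no stage returns. The last stage has $\nu<2$. So $\bv y^TH\bv y<1$ for all unit vectors in a subspace of codimension less than $l$. This contradicts the hypothesis of part (b).

It remains to check a matrix $X$ returned in step 4. The diagonal entries of $X^THX$ are at least $1/4$. The entry for two different vectors of the same stage is zero. If $\bv x$ was appended in an earlier stage than $\hat{\bv x}$, then $|\hat{\bv x}^TH\bv x|=|\hat{\bv x}^T\bv d|\le s^{-6}$ by (\ref{eq:res}). Since $l\le s$, the matrix $X^THX$ is strictly diagonally dominant, and hence positive definite. \hfill$\square$

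\end{document}
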